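# The Critical Degree for Clustering a Vertex in the Extended Planted Partition Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which vertices of a random graph with two planted clusters can be clustered, for general expected degrees $w_u$. The answer depends on one number, the *critical degree* $K_*$. It solves $\lambda^2\sum_v w_v\min(w_v,K_*)=\sum_v w_v$, where $\lambda$ is the strength of the partition.

We give a polynomial-time spectral algorithm that is told neither $\lambda$ nor the $w_u$. Outside one event of vanishing probability, it mislabels each vertex $u$ with probability at most $\frac12e^{-cw_u/K_*}$. No algorithm achieves less than $\frac14e^{-Cw_u/K_*}$, and none asymptotically beats a coin toss when $w_u\ll K_*$. Both bounds hold up to an arbitrarily small relative change in the equation for $K_*$.

We assume no minimum degree, moment condition or sparsity, only that a single pair of vertices carries negligible information. In particular, we obtain the sharp Kesten–Stigum threshold for general degree sequences. This covers graphs in which the only clusterable vertices are hubs that meet a vanishing fraction of the edges.

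## 1. Introduction

When the degrees of a network vary widely, some vertices can be clustered reliably and others cannot, and one would like to know which are which. Chaudhuri, Chung and Tsiatas (2012) met this question when they introduced the degree-corrected Laplacian for the Extended Planted Partition (EPP) model. Their guarantees require logarithmic degrees and well-separated clusters. They remark, however, that vertices too light to be clustered may still help to cluster the heavier ones. This paper works out how much they help.

We consider two clusters, with labels $\sigma_u=\pm1$. The expected number of edges between $u$ and $v$ is $w_uw_v(1+\lambda\sigma_u\sigma_v)/W$, where $W=\sum_u w_u$. If all other labels were known, the error at $u$ would decay exponentially in $\lambda^2w_u$. This suggests that the clusterable vertices are those of degree above $\lambda^{-2}$. The suggestion can be wrong by a power of the size of the graph. The correct scale is the solution $K_*$ of

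$$\kappa(K_*)=1,\qquad\text{where}\qquad \kappa(K)=\frac{\lambda^2}{W}\sum_v w_v\min(w_v,K).$$

The best error exponent at $u$ is of order $w_u/K_*$, and one algorithm attains this order at all vertices at once (Theorems 1 and 6). If $\kappa$ stays below 1 by a fixed margin, nothing can be clustered.

For example, take $\lambda^2=1/2$, with $n$ vertices of weight $1.6$ and $1.28\,n/h^2$ hubs of weight $h=n^{0.4}$. The light vertices alone are below the detection threshold. The hubs alone induce a graph of mean degree $0.8$, which has only tiny components. Discarding either class therefore leaves nothing to recover. Yet $\kappa(K)=0.8+0.4K/h+o(1)$ for $1.6\le K\le h$, so $K_*\approx h/2$. The hubs can be clustered with constant advantage, through light vertices whose own labels cannot be guessed.

This regime is outside the reach of existing sharp analyses. The hubs are invisible in the local limit of the graph, and path counting for the non-backtracking matrix has required degrees $n^{o(1)}$. Our main tool is an estimate for the inverse of a centered, shifted, degree-corrected Laplacian (Lemma 4). We prove it by inserting edges one at a time and following six scalar functions of the inverse, without counting paths. To reach every vertex above $K_*$, rather than only the heaviest, the algorithm first splits heavy vertices into lighter clones.

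Our results concern two clusters with uniformly random labels, in the Poisson form of the model. The threshold $\kappa=1$ is sharp, but we do not match the constants $c$ and $C$ in the exponents.

## 2. Preliminaries

**Extended Planted Partition Model.** There are $n$ vertices, with weights $w_u>0$ and independent uniform labels $\sigma_u\in\{\pm1\}$. Put

$$P_{uv}=\frac{w_uw_v}{W}(1+\lambda\sigma_u\sigma_v).$$

Given the labels, each ordered pair $(u,v)$, including $u=v$, independently receives a $\mathrm{Poisson}(P_{uv}/2)$ number of arcs. We observe the undirected multigraph $G$. Orienting its edges by fair coins restores the law of the arcs. In the parameters $(\boldsymbol d,p,q)$ of Chaudhuri et al., $\lambda=(p-q)/(p+q)$ and $w$ is proportional to $\boldsymbol d$.

Fix $\epsilon\in(0,1/2]$. All other parameters may depend on $n$, subject to

$$0<\lambda\le1-\epsilon,\qquad \lambda w_{\max}=o(\sqrt W).\tag{1}$$

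The second condition holds whenever $\max P_{uv}\to0$. It also holds whenever $\max P_{uv}\le1$ and $\lambda\to0$.

**Critical Degrees.** The function $\kappa$ is continuous and nondecreasing. Its limit is $\kappa(\infty)=\lambda^2\tilde d$, where $\tilde d=\sum_u w_u^2/W$. Define

$$K_\pm=\inf\{K:\kappa(K)\ge1\pm\epsilon\},\qquad \inf\emptyset=\infty.$$

**Degree-corrected Laplacian.** Given arcs $e=(a,b)$ with strengths $x_e\in[0,1)$, let

$$H=I+\sum_{e=(a,b)}\frac{x_e^2(\mathbf e_a\mathbf e_a^\top+\mathbf e_b\mathbf e_b^\top)-x_e(\mathbf e_a\mathbf e_b^\top+\mathbf e_b\mathbf e_a^\top)}{1-x_e^2},\tag{2}$$

where the $\mathbf e_a$ are coordinate vectors. This is the weighted Bethe Hessian. If every strength equals $t=(1+\tau)^{-1/2}$, then $\tau H=D+\tau I-A/t$, where $A$ and $D$ are the adjacency and degree matrices. A kernel vector of $H$ is then a right eigenvector of the degree-corrected random-walk Laplacian $I-(D+\tau I)^{-1}A$, with eigenvalue $1-t$.

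**Notation.** We set $\eta=\epsilon/100$. Positive constants $c,C$, and those hidden in $\asymp$, depend only on $\epsilon$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The point of $[-1,1]$ nearest to $x$ is $\mathrm{clip}(x)$.

## 3. Algorithm

The constant $c_0=c_0(\epsilon)$ below is fixed in Section 4.2. If some step cannot be carried out, the algorithm outputs arbitrary labels.

**Algorithm 1.** *Input:* $G$ and $\epsilon$. *Output:* labels $\hat\sigma_u$.

1. Orient the edges at random. Put each arc in $E_0$ with probability $1-8\eta$, and otherwise in a uniformly chosen one of $E_1,\dots,E_4$.
2. For $K=1/\eta,\,2/\eta,\,4/\eta,\dots$, up to $|E_0|^2$, run the following round.
   - (a) Mark each arc of $E_1$ with probability $1/(\eta K)$. Let $m_u$ be one plus the number of marked arcs leaving $u$. Replace $u$ by $m_u$ *clones*. Attach each end of each arc of $E_0$ to a uniformly random clone of its vertex.
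   - (b) Let $d_u$ count the arcs of $E_2$ leaving $u$. Set
   $$\hat\rho=\frac{\sum_u d_u(d_u-1)/m_u}{\eta\sum_u d_u},\qquad \tau=\max(\hat\rho-1,\eta),\qquad t=(1+\tau)^{-1/2}.$$
   - (c) Start from $H=I$ on the clones. Insert the arcs of $E_0$ in random order, raising the strength of each continuously from $0$ to $t$. If the second smallest eigenvalue of $H$ reaches $0$, stop there, take a nonzero $y\in\ker H$, and go to Step 3.
3. Attach $E_3$ to the clones in the same way. Rescale $y$ so that $t\sum_{(a,b)\in E_3}y_ay_b=c_0^2|E_0|/K^2$.
4. Attach $E_4$ to the clones. Let $\xi_u$ be the sum of $\mathrm{clip}(y_b)$ over the arcs $(a,b)\in E_4$ in which $a$ is a clone of $u$. Output $\hat\sigma_u=\mathrm{sign}(\xi_u+Z_u)$, where the $Z_u$ are independent with density $\frac12e^{-|x|}$.

As a function of one strength $x$, the quantity $(1-x^2)\det H$ is a polynomial of degree at most two. Step 2(c) therefore takes polynomially many arithmetic operations and square roots.

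Cloning explains the form of $\kappa$. A vertex of weight $w\gg K$ becomes about $w/K$ vertices of weight about $K$, so the cloned graph has $\lambda^2\tilde d\asymp\kappa(K)$. Stopping exactly when $H$ becomes singular gives a formula for $y$ in terms of the inverse studied in Lemma 4.

## 4. Analysis

Let $\mathcal F$ be generated by the labels, the samples $E_0,\dots,E_3$, and the random choices in Steps 2 and 3.

**Theorem 1 (Main Theorem)** *Assume (1) and $K_+<\infty$. There are an event in $\mathcal F$ of probability $1-o(1)$ and an $\mathcal F$-measurable sign $\iota$ such that, on this event, the outputs of Algorithm 1 are conditionally independent given $\mathcal F$, and every vertex $u$ satisfies*

$$\Pr[\hat\sigma_u\ne\iota\sigma_u\mid\mathcal F]\le\tfrac12\exp(-c\,w_u/K_+).$$

Degree of order $K_+$ thus gives constant advantage, and degree much larger than $K_+$ gives vanishing error. With high probability, all vertices of weight at least $CK_+\log n$ are labelled correctly.

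**Theorem 2 (Sharp threshold for general degrees)** *Assume (1).*

1. *If $\lambda^2\tilde d\ge1+2\epsilon$, then with probability $1-o(1)$, Algorithm 1 achieves $|\sum_u w_u^2\hat\sigma_u\sigma_u|\ge c\sum_u w_u^2$.*
2. *If $\lambda^2\tilde d\le1-2\epsilon$, then for all $u\ne v$, every estimator of $\sigma_u\sigma_v$ errs with probability at least $\frac12-o(1)$.*

The weights $w_u^2$ in part 1 cannot be replaced by $1$ or by $w_u$. The example in Section 1 shows this.

In the Bernoulli form of the model, distinct vertices are adjacent with probability $P_{uv}$. Given the labels, its likelihood ratio with respect to our model has second moment

$$e^{\sum_uP_{uu}/2}\prod_{u<v}e^{P_{uv}}(1-P_{uv}+P_{uv}^2)\le e^{\tilde d+2\tilde d^2}.$$

So when $\tilde d$ is bounded, as in that example, every conclusion of probability $1-o(1)$ carries over by Cauchy–Schwarz.

### 4.1. Main Lemmas

Assume (1) and $K_+<\infty$. Since $\kappa(K_+)=1+\epsilon$, we have $\lambda^{-2}\le K_+\le w_{\max}$. Hence $W\to\infty$ and $w_{\max}=o(W)$.

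Let $\bar K$ be the first number $2^j/\eta$ that is at least $K_+/\eta$, so that $\bar K\le2K_+/\eta$. Put

$$\bar\rho(K)=\frac KW\sum_u w_u(1-e^{-w_u/K}),\qquad \beta_K=\frac{K^2}{W\bar\rho(K)}.$$

Comparing term by term with $\kappa(K_+)$ and $\kappa(\bar K)$ gives

$$(1-\eta)(1+\epsilon)\le\lambda^2\bar\rho(\bar K)\le C.\tag{3}$$

The function $\bar\rho(K)$ increases, while $\bar\rho(K)/K$ decreases. Therefore $\beta_K\le\lambda^2K\bar K/W$ for $K\le\bar K$. Summing over the rounds,

$$\sum_{K\le\bar K}\beta_K^{\,\gamma}=o(1)\quad\text{for every fixed }\gamma>0.\tag{4}$$

We regard all rounds as defined, whether or not the algorithm reaches them. In a given round, a clone $a$ of $u$ has label $\sigma_a=\sigma_u$ and weight $\omega_a=w_u/m_u$. Set

$$\rho=\frac1W\sum_a\omega_a^2,\qquad P'_{ab}=\frac{\omega_a\omega_b}{W}(1+\lambda\sigma_a\sigma_b).$$

Condition on $\sigma$, $E_1$, $E_2$ and the $m_u$. By Poisson splitting, the arc counts of $E_0$, $E_3$ and $E_4$ between clones are then independent Poisson variables. Their means are $(1-8\eta)P'_{ab}/2$, $\eta P'_{ab}$ and $\eta P'_{ab}$.

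**Lemma 3 (Cloning)** *With probability $1-o(1)$ we have $|E_0|\asymp W$ and, uniformly over the rounds $K\le\bar K$,*

$$\rho=(1+o(1))\bar\rho(K),\quad \hat\rho=(1+o(1))\rho,\quad \sum_a\sigma_a\omega_a^2=o(W\rho),\quad \sum_a\omega_a^3\le CKW\rho.$$

The next lemma is the core of the paper. Its bounds do not involve the number of vertices.

**Lemma 4 (Inverse Concentration)** *Let a finite set carry labels $\sigma_a=\pm1$ and numbers $\theta_a>0$ such that*

$$\sum_{\sigma_a=1}\theta_a^2\le\frac{1-\eta}2,\qquad\sum_{\sigma_a=-1}\theta_a^2\le\frac{1-\eta}2,\qquad\sum_a\theta_a^3\le\delta.$$

*Let $0<t\le(1+\eta)^{-1/2}$ and $B_{ab}=t^{-2}\theta_a\theta_b(1+\lambda\sigma_a\sigma_b)$. During the time $s\in[0,1]$, let arcs $(a,b)$ arrive as independent Poisson processes of rates $B_{ab}/2$. At each arrival, pause the clock and raise the strength of the new arc in (2) from $0$ to $t$.*

*Fix a vector $z$ with $|z_a|\le\theta_a$ for all $a$. With probability at least $1-C\delta^{0.01}$, the matrix $H+stB$ is positive definite throughout this process, pauses included, and its inverse $Q$ satisfies*

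$$\big|z^\top Qz-|z|^2\big|\le C\sqrt\delta,\qquad \sum_a\theta_a(Qz)_a^2\le C\delta.$$

**Lemma 5 (Eigenvector)** *There are constants $c_1,C_1$, independent of $c_0$, such that the following holds with probability $1-o(1)$. Step 2 stops in a round $K\le\bar K$, and for some sign $\iota$ the vector produced by Step 3 satisfies*

$$\iota\sigma_a(P'y)_a\ge c_1c_0\frac{\omega_a}K\quad\text{for every clone }a,\qquad \frac1W\sum_b\omega_by_b^2\le\frac{C_1c_0^2}K.$$

### 4.2. Proofs of the Main Theorems

**Proof** (Of Theorem 1) Condition on $\mathcal F$, within the event of Lemma 5. Different vertices use disjoint sets of arcs of $E_4$, so their outputs are independent. For every real $x$,

$$\Pr[Z_u+x<0]\le\tfrac12e^{-x},\qquad e^{-\mathrm{clip}(x)}-1\le-x+x^2.$$

The error probability at $u$ is thus at most $\frac12\mathbb E\,e^{-\iota\sigma_u\xi_u}$. Let $a$ range over the clones of $u$. The exponential formula for Poisson sums and the bound $P'_{ab}\le2\omega_a\omega_b/W$ give

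$$\log\mathbb E\,e^{-\iota\sigma_u\xi_u}\le\eta\sum_a\sum_bP'_{ab}(-\iota\sigma_uy_b+y_b^2)\le-\eta\,(c_1c_0-2C_1c_0^2)\frac{w_u}K.$$

Choose $c_0=c_1/(4C_1)$ and use $K\le2K_+/\eta$. ■

**Proof** (Of Theorem 2) In part 1, $K_+$ is finite. The vertices with $w_u\le K_+$ carry at most a fraction $\kappa(K_+)/\kappa(\infty)\le(1+\epsilon)/(1+2\epsilon)$ of $\sum_u w_u^2$. By Theorem 1, they have $\mathbb E[\iota\hat\sigma_u\sigma_u\mid\mathcal F]\ge0$, and all other vertices have $\mathbb E[\iota\hat\sigma_u\sigma_u\mid\mathcal F]\ge c$.

So $\iota\sum_u w_u^2\hat\sigma_u\sigma_u/\sum_u w_u^2$ has conditional mean at least a positive constant. Its conditional variance is at most $w_{\max}^2/\sum_u w_u^2\le\lambda^2w_{\max}^2/W=o(1)$. This proves part 1.

In part 2, $K_-=\infty$, and Theorem 6 below applies. ■

## 5. Lower Bounds

The following bound holds for each finite instance and places no limit on computation.

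**Theorem 6** *Suppose $0<\lambda\le1-\epsilon$ and $\lambda w_{\max}\le\sqrt W$. Let $u\ne v$, and put*

$$x=C\left(\frac{w_u}{K_-}+\frac{\lambda w_u}{\sqrt W}\right).$$

*Every estimator of $\sigma_u\sigma_v$ errs with probability at least*

$$\tfrac12\Big(1-\sqrt{1-e^{-x}}\Big)\ \ge\ \max\Big(\tfrac14e^{-x},\ \tfrac12-\tfrac12\sqrt x\Big).$$

*This remains true if the estimator is given $w$, $\lambda$, $\sigma_v$, and the labels of all vertices other than $u$ of weight above $K_-$.*

If $K_-$ is finite, then $K_-\le w_{\max}$, and the second term in $x$ is at most the first. The exponents in Theorems 1 and 6 therefore match whenever $K_-\asymp K_+$.

For any degree sequence with $K_+<\infty$, they match after a slight thinning. Keeping each edge with probability $(1-\epsilon)/(1+\epsilon)$ produces an instance whose ratio $w_u/K_-$ equals the original $w_u/K_+$.

The table gives three cases in which $K_-\asymp K_+$ for small $\epsilon$.

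| Weights | Order of the critical degree |
|---|---|
| All equal to $d$, with $\lambda^2d\ge1+\epsilon$ | $\lambda^{-2}$ |
| $w_u=\min\{(n/u)^{1/(\gamma-1)},\sqrt n\}$, with $2<\gamma<3$ and $\lambda\to0$ slowly | $\lambda^{-2/(3-\gamma)}$ |
| The example in Section 1, where $\lambda$ is constant | $n^{0.4}$ |

## 6. Related Work

The EPP model is due to Dasgupta et al. (2004), and its Poisson form to Karrer and Newman (2011). Coja-Oghlan and Lanka (2009) and Chaudhuri et al. (2012) gave algorithms that do not know the weights. From the latter we take the regularized Laplacian and the plan of projecting held-out edges onto a spectral estimate. Qin and Rohe (2013) and Le et al. (2017) strengthened the analysis of regularization.

For equal weights, the threshold $\lambda^2d=1$ was predicted by Decelle et al. (2011). It was proved by Mossel et al. (2015, 2018) and Massoulié (2014); see also Bordenave et al. (2018). The closest results to Theorem 2 are those of Gulikers et al. (2017, 2018). They treat i.i.d. weights from a fixed distribution, which is bounded in their algorithmic result. Stephan and Massoulié (2022) allow general edge probabilities but need $n\max P_{uv}=n^{o(1)}$. These works measure success by a global overlap.

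Gao et al. (2018) and Ke and Wang (2022) find optimal rates for the average loss under degree heterogeneity, when the signal is strong enough for that loss to vanish. Consistent recovery of hubs has been studied in a preferential attachment model (arXiv:2612.30402). On trees, Evans et al. (2000) bound the information about the root in terms of the geometry of the tree. We know of no earlier vertex-by-vertex characterization for general degree sequences.

The matrix (2) was proposed for clustering by Saade et al. (2014). Dall'Amico et al. (2020) connected it to the regularized Laplacian and argued heuristically for the role of $\tau=\tilde d-1$. Stephan and Zhu (2025) and Dong and McKenzie (2026a,b) analyze it rigorously for equal expected degrees.

Several of our techniques have precedents. Henheik and Knowles (2026) follow a resolvent along an edge-arrival process, for Erdős–Rényi graphs of degree above $\log^2n$. Controlling an inverse through low-rank updates recalls Batson et al. (2012). Our use of $\operatorname{tr}M^2$ and $\operatorname{tr}M^3$ below imitates the use of squared and cubed component sizes by Aldous (1997). The cloning rule is the flattening device of Diakonikolas and Kane (2016). The second-moment calculation within Theorem 6 adapts that of Mossel et al. (2015).

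## Appendix A. Appendix

### A.1. Proof of Lemma 3

It suffices to prove the estimates with an arbitrary fixed tolerance in place of each $o(1)$.

**The labels.** Fix $\gamma>0$ and list the vertices by decreasing weight. The partial products of $\exp\big(2\gamma(\sigma_u-\gamma)w_u/w_{\max}\big)$ form a supermartingale, and so do those with $-\sigma$ in place of $\sigma$. By the maximal inequality, with probability at least $1-2e^{-2\gamma h/w_{\max}}$,

$$\Big|\sum_{w_u>x}\sigma_uw_u\Big|\le\gamma\sum_{w_u>x}w_u+h\qquad\text{for all }x\ge0.$$

Take $h=\gamma W\bar\rho(\bar K)/\bar K$. Then $h/w_{\max}\to\infty$ by (1) and (3). Integrating against $e^{-x/K}dx$ gives, for all $K\le\bar K$,

$$K\Big|\sum_u\sigma_uw_u(1-e^{-w_u/K})\Big|\le2\gamma W\bar\rho(K).$$

Also, $\sum_u\sigma_uw_u/W$ has variance at most $w_{\max}/W=o(1)$. So we may condition on labels for which the last display holds and $\bar w_u:=\sum_vP_{uv}=(1+o(1))w_u$, uniformly in $u$. Then, with probability $1-o(1)$, we have $|E_0|\asymp W$ and $\sum_u d_u=(1+o(1))\eta W$.

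**The clones.** The variables $m_u-1$ are independent and Poisson, with means $\bar w_u/K$. If $m-1$ is Poisson with mean $x$, then $\mathbb E\,m^{-1}=(1-e^{-x})/x$, and

$$\mathbb E\,m^{-j}\le j!\;\mathbb E\frac1{m(m+1)\cdots(m+j-1)}\le j!\,x^{1-j}\,\mathbb E\,m^{-1}.$$

Combine this with the Poisson Poincaré inequality $\operatorname{Var}f(m)\le x\,\mathbb E(f(m+1)-f(m))^2$. For $j=1,2$, we obtain

$$\mathbb E\frac{w_u^2}{m_u}=(1+o(1))Kw_u(1-e^{-w_u/K}),\qquad \mathbb E\frac{w_u^3}{m_u^2}\le CK\,\mathbb E\frac{w_u^2}{m_u},\qquad \operatorname{Var}\frac{w_u^{j+1}}{m_u^j}\le CK^{2j}\,\mathbb E\frac{w_u^2}{m_u}.$$

Chebyshev's inequality now gives the claims on $\rho$, $\sum\sigma_a\omega_a^2$ and $\sum\omega_a^3$, with failure probability $O(\beta_K)$.

Given such $m_u$, the numerator of $\hat\rho$ has mean $(1+o(1))\eta^2W\rho$. Its variance is at most $C\sum_u(w_u^3+w_u^2)/m_u^2\le CKW\rho$. So the claim on $\hat\rho$ also fails with probability $O(\beta_K)$. Sum over the rounds using (4). ■

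### A.2. Proof of Lemma 4

We will choose a large constant $\Lambda$ at the end. Constants $C$ do not depend on $\Lambda$, while constants $C'$ may. We may assume that $\delta$ is small in terms of both. Put $\zeta=\delta^{0.3}$.

Write $\Theta=\mathrm{diag}(\theta)$ and $|y|_\theta^2=\sum_a\theta_ay_a^2$. For a function $f$ of ordered pairs, let $\mathsf S[f]=\frac12\sum_{a,b}B_{ab}f_{ab}$. Thus $\mathsf S[t^2f]\le\sum_{a,b}\theta_a\theta_bf_{ab}$ when $f\ge0$.

While $Q\succ0$, define $M=\Theta^{1/2}Q\Theta^{1/2}$, $q_a=Q\mathbf e_a$, $\phi_a=\Theta^{1/2}q_a$, $y=Qz$, and

$$N_a=Q_{aa}-1,\qquad R_a=|\phi_a|^2,\qquad R'_a=\phi_a^\top M\phi_a,\qquad r_a=\sqrt{N_a^2+R_a^2}.$$

The columns of $M$ are the vectors $\sqrt{\theta_a}\,\phi_a$. The diagonal entries of $M$, $M^2$ and $M^3$ are $\theta_aQ_{aa}$, $\theta_aR_a$ and $\theta_aR'_a$. Hence

$$R_a\le\|M\|Q_{aa},\qquad R_a^2\le Q_{aa}R'_a.\tag{5}$$

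With $h(x)=\sqrt{1+x^2}-1$ and $f(x)=x^4/(1+x^2)$, we follow the quantities

$$\chi_\pm=\sum_{\sigma_a=\pm1}\theta_aR_a,\quad T=\sum_a\theta_ar_a,\quad \Omega=|y|_\theta^2,\quad \Xi=\operatorname{tr}M^3+\sum_a\theta_ah(N_a),\quad \Upsilon=\sum_a\theta_af(y_a).$$

Let $\chi=\max(\chi_+,\chi_-)$. Initially $Q=I$, so $\chi\le(1-\eta)/2$, $T\le1$, $\Omega\le\delta$, $\Xi\le\delta$ and $\Upsilon\le\delta^{5/3}$. Call a state *safe* if

$$\chi<2/\eta,\qquad T<\Lambda,\qquad\Omega<\Lambda\delta,\qquad\Xi<\zeta^3,\qquad\Upsilon<\delta^{1.2}.$$

Steps 1–4 are deterministic estimates in a safe state. In such a state, $\|M\|\le\zeta$ and $\operatorname{tr}M^2\le C$.

**Step 1: almost all arrivals are regular.** If $|N_a|\le1$, then (5) gives $r_a^2\le Ch(N_a)+2R'_a$. Otherwise $N_a>1$, and (5) gives $r_a\le3N_a\le Ch(N_a)$. Writing $\bar r_a=\min(1,r_a)$, we conclude that

$$\sum_a\theta_ar_a\bar r_a\le C\Xi,\qquad \mathsf S\big[t^2r_ar_b(\bar r_a+\bar r_b)\big]\le C'\Xi.\tag{6}$$

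Note that $\bar r_a+\bar r_b\ge\min(1,\sqrt{r_ar_b})$.

Let $\gamma=(1+\eta/4)/\sqrt{1+\eta}$, which is less than 1. Call a pair $(a,b)$ *regular* if

$$t^2r_ar_b\le\zeta,\qquad t|Q_{ab}|\le\gamma,\qquad t^2\max(r_ay_b^2,\ r_by_a^2)\le\delta^{1.02}.\tag{7}$$

By (6), the pairs violating the first condition have total rate at most $C'\Xi\zeta^{-3/2}$.

A violation of the second condition implies $|Q_{ab}|>1+\eta/4$. Since $Q_{ab}^2\le Q_{aa}Q_{bb}$, it implies $\max(N_a,N_b)>\eta/4$. The rate of such pairs is at most

$$C\sum_{a,b}\theta_a\theta_bQ_{ab}^2\mathbf 1_{N_a>\eta/4}=C\sum_a\theta_aR_a\mathbf 1_{N_a>\eta/4}\le C\Xi.$$

The rate of violations of the third condition is at most

$$2\delta^{-1.02}\sum_{a,b}\theta_a\theta_br_ay_b^2\big(\mathbf 1_{r_a>\delta^{0.86}}+\mathbf 1_{y_b^2>\delta^{0.16}}\big)\le C\delta^{-1.02}\big(\Omega\,\Xi\,\delta^{-0.86}+T\,\Upsilon\,\delta^{-0.16}\big).$$

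Altogether, irregular pairs arrive at rate at most $C'\delta^{0.02}\le1$.

**Step 2: the effect of one arc.** Let $U=(\mathbf e_a,\mathbf e_b)$ and $X=\left(\begin{smallmatrix}0&x\\x&0\end{smallmatrix}\right)$. An arc of strength $x$ adds $-UX(I+X)^{-1}U^\top$ to $Q^{-1}$. This multiplies the determinant by $g/(1-x^2)$, where

$$g=(1-xQ_{ab})^2-x^2N_aN_b.$$

By the Woodbury identity, which also applies when $a=b$, the inverse changes by

$$k_{12}(q_aq_b^\top+q_bq_a^\top)+k_{11}q_aq_a^\top+k_{22}q_bq_b^\top,\tag{8}$$

where

$$k_{12}=\frac{x(1-xQ_{ab})}g,\qquad k_{11}=\frac{x^2N_b}g,\qquad k_{22}=\frac{x^2N_a}g.$$

For a regular pair and $0\le x\le t$, we have $g\ge(1-\gamma)^2-\zeta\ge c$. So positive definiteness persists while the strength is raised. Moreover,

$$|k_{12}|\le Ct,\qquad|k_{11}|\le Ct^2r_b,\qquad k_{11}^2R_a\le C\zeta t^2r_b,\tag{9}$$

and symmetrically for $k_{22}$.

From now on take $x=t$ for regular pairs. For irregular pairs set all $k_{ij}=0$; we will stop the process if one arrives. Then (9) holds for every pair.

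Write the jump (8) as $\Delta Q=J+F$, where

$$J=t(q_aq_b^\top+q_bq_a^\top),\qquad F=\nu J+k_{11}q_aq_a^\top+k_{22}q_bq_b^\top,\qquad\nu=k_{12}/t-1.$$

For regular pairs, $|\nu|\le Ct(|Q_{ab}|+\sqrt{r_ar_b})$. For irregular pairs, $\nu=-1$. Hence $\mathsf S[\nu^2]\le C(1+T)^2$. Together with (9) and Cauchy–Schwarz, this gives, for all vectors $z_1,z_2$,

$$\mathsf S[(z_1^\top Jz_2)^2]\le4|Qz_1|_\theta^2\,|Qz_2|_\theta^2,\tag{10}$$

$$\mathsf S\big[|z_1^\top Fz_2|\big]\le C(1+T)\,|Qz_1|_\theta\,|Qz_2|_\theta,\tag{11}$$

$$\mathsf S\big[|\Delta Q\,z_1|_\theta^2\big]\le C(\chi+\zeta T)|Qz_1|_\theta^2\le C|Qz_1|_\theta^2.\tag{12}$$

Let $\hat J=\Theta^{1/2}J\Theta^{1/2}$ and $\hat F=\Theta^{1/2}F\Theta^{1/2}$, so that $\Delta M=\hat J+\hat F$. For any matrix $E$,

$$\mathsf S[(\operatorname{tr}E\hat J)^2]\le4\|MEM\|_F^2\le C\zeta^2\|E\|^2,\qquad \mathsf S\big[|\operatorname{tr}E\hat F|\big]\le C'\|E\|.\tag{13}$$

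The second bound follows by applying (11) to each term of a singular value decomposition of $E$. By (7) and (9), we also have

$$\|\Delta M\|_1\le C\min\big(t\sqrt{r_ar_b},\sqrt\zeta\big).\tag{14}$$

Between arrivals, $Q$ stays positive definite because $B\succeq0$. It evolves by $dQ/ds=-tQBQ=-\mathsf S[J]$.

For a smooth function $\Phi$ of $Q$, let $\ell^\Phi$ be its derivative in the direction $J$, and let $e^\Phi=\Delta\Phi-\ell^\Phi$. The drift of $\Phi$ is then $\mathsf S[e^\Phi]$. Its martingale part has variance rate

$$\mathsf S[(\Delta\Phi)^2]\le\mathsf S[(\ell^\Phi)^2]+2\max_{a,b}|\Delta\Phi|\cdot\mathsf S\big[|e^\Phi|\big].\tag{15}$$

**Step 3: the drifts of $\Xi$ and $\Upsilon$.** We claim that

$$\mathsf S[e^\Xi]\le C'\Xi,\qquad\mathsf S[e^\Upsilon]\le C\Upsilon+C'\delta^{1.3}.\tag{16}$$

*The term $\operatorname{tr}M^3$.* Its remainder is $3\operatorname{tr}(M^2\hat F)+3\|M^{1/2}\Delta M\|_F^2+\operatorname{tr}(\Delta M)^3$.

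- By (11), applied in an eigenbasis of $M$, the first part contributes at most $C'\operatorname{tr}M^4$.
- By (9), the second part is at most $Ct^2(R'_ar_b+R'_br_a)$. It contributes at most $CT\operatorname{tr}M^3$.
- By (14) and (6), the third part contributes at most $C'\Xi$.

*The term $\sum_u\theta_uh(N_u)$.* With $d=\Delta Q_{uu}$, the remainder of $h(N_u)$ is at most

$$h'(N_u)F_{uu}+2\min(|d|,\ d^2/Q_{uu}).$$

Since $|h'(N_u)|\le\bar r_u$, the first part contributes at most $C'\sum_u\theta_u\bar r_uR_u\le C'\Xi$, by (11) and (6). In the second part, $d=2k_{12}Q_{ua}Q_{ub}+k_{11}Q_{ua}^2+k_{22}Q_{ub}^2$. At the cost of a constant, we may treat these summands separately.

- The first summand contributes at most $C\sum_u\theta_uR_u^2/Q_{uu}\le C\operatorname{tr}M^3$, by (5).
- For the second, use $Q_{ua}^2\le Q_{uu}(1+r_a)$. The minimum is at most $Ct^2r_bQ_{ua}^2\min(1,r_b(1+r_a))\le Ct^2r_bQ_{ua}^2(\bar r_a+\bar r_b)$. Summing against $\theta_u$ and applying (6) gives $C'\Xi$. The third summand is symmetric.

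*The quantity $\Upsilon$.* We have $|f'(x)|\le C|x|$, $|f''(x)|\le C\min(1,x^2)$, and $f(x)\asymp x^2\min(1,x^2)$. With $d=\Delta y_u$, the remainder of $f(y_u)$ is therefore at most

$$f'(y_u)(Fz)_u+C\big(d^2\min(1,y_u^2)+f(d)\big).$$

Since $|Q\Theta f'(y)|_\theta\le C\zeta\sqrt\Omega$, the first part contributes at most $C'\zeta\Omega$, by (11). The second part is at most $Cd^2$. Up to symmetry and constants, it suffices to treat $d=k_{11}Q_{ua}y_a$ and $d=k_{12}Q_{ua}y_b$.

- The first choice contributes at most $C'\zeta\Omega$, by (9).
- For the second choice, the terms with $N_u>1$ or $N_a>1$ contribute at most $C\Omega\sum_u\theta_uR_u\mathbf 1_{N_u>1}\le C\Omega\Xi$.
- In the remaining terms, $R_u\le2\zeta$ and $|Q_{ua}|\le2$, so $f(d)\le Ct^2Q_{ua}^2f(y_b)$. They contribute at most $C\zeta\Omega^2+C\Upsilon$.

This proves (16).

**Step 4: the evolution of $\chi_\pm$, $T$ and $\Omega$.** We claim that

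$$\mathsf S\big[|e^{\chi_\pm}|\big]\le2\chi^2+C'\sqrt\zeta,\qquad\mathsf S\big[|e^T|\big]\le C(1+T),\qquad\mathsf S\big[|e^\Omega|\big]\le C\Omega.\tag{17}$$

We also claim that the variance rates of $\chi_\pm$, $T$ and $\Omega/\delta$ are at most $C'\delta^{0.01}$. This will follow from (15), (17), and the bounds on $\ell$ and on the jumps given below.

*The quantities $\chi_\pm$.* Let $\Pi$ be the coordinate projection onto one cluster, so that $\chi_\pm=\|\Pi M\|_F^2$. Then

$$\ell=2\operatorname{tr}(M\Pi\hat J),\qquad e=2\operatorname{tr}(M\Pi\hat F)+\|\Pi(\hat J+\hat F)\|_F^2.$$

By (13), $\mathsf S[\ell^2]\le C\zeta^2$, and the first part of $e$ contributes at most $C'\zeta$. Expanding the square, and applying Cauchy–Schwarz to the cross term,

$$\mathsf S\big[\|\Pi\hat J\|_F^2\big]\le\sum_a\theta_a|\Pi\phi_a|^2\sum_b(1+\lambda\sigma_a\sigma_b)\theta_bR_b+2\|M\Pi M\|_F\|M^2\|_F\le2\chi^2+C\zeta^2.$$

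Here we used that the inner sum is at most $(1+\lambda)\chi+(1-\lambda)\chi$, and that $\sum_a\theta_a|\Pi\phi_a|^2=\chi_\pm$.

Next, $\|\hat F\|_F^2\le C(\nu^2+\zeta)t^2r_ar_b$. The pairs with $t^2r_ar_b\le\zeta$ contribute at most $C\zeta(\mathsf S[\nu^2]+T^2)$. By (6), the other pairs contribute at most $C'\Xi/\sqrt\zeta$. So $\mathsf S[\|\hat F\|_F^2]\le C'\zeta$, and Cauchy–Schwarz gives the first bound in (17). By (14), the jumps are at most $C\sqrt\zeta$.

*The quantity $T$.* The vector $(N_u,R_u)$ has length $r_u$. It jumps by $d+d'$, where

$$d=\big(J_{uu},\ 2q_u^\top\Theta J\mathbf e_u\big),\qquad d'=\big(F_{uu},\ 2q_u^\top\Theta F\mathbf e_u+|\Delta Q\,\mathbf e_u|_\theta^2\big).$$

The remainder of $r_u$ has absolute value at most $|d|^2/(2r_u)+|d'|$. Since $|Q\Theta q_u|_\theta\le\zeta\sqrt{R_u}$, the bounds (10)–(12) give

$$\mathsf S[|d|^2]\le CR_u^2,\qquad \mathsf S[|d'|]\le C(1+T)R_u.$$

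Using $r_u\ge R_u$ and summing against $\theta_u$ gives the second bound in (17).

We have $\ell^T=\operatorname{tr}E\hat J$, with $E=\mathrm{diag}(N_u/r_u)+2\,\mathrm{diag}(R_u/r_u)M$. So $\mathsf S[(\ell^T)^2]\le C\zeta^2$, by (13). By (14), $|\Delta T|\le\|\Delta M\|_1+\|\Delta(M^2)\|_1\le C\sqrt\zeta$.

*The quantity $\Omega$.* Here $\ell=2y^\top\Theta Jz$ and $e=2y^\top\Theta Fz+|\Delta y|_\theta^2$. Since $|Q\Theta y|_\theta\le\zeta\sqrt\Omega$, the bounds (10)–(12) give $\mathsf S[\ell^2]\le C\zeta^2\Omega^2$ and the third bound in (17). By (7) and (9),

$$|\Delta y|_\theta^2\le C\delta^{1.02}.\tag{18}$$

So the jumps of $\Omega/\delta$ are at most $C'\delta^{0.01}$.

**Step 5: conclusion.** Stop the process at time 1, at the first unsafe state, or at the first irregular arrival, whichever comes first. All stopped quantities are bounded. We use three facts.

- By Step 1, an irregular arrival causes the stop with probability at most $C'\delta^{0.02}$.
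- By (16) and Gronwall's inequality, the stopped values satisfy $\mathbb E\,\Xi\le C'\delta$ and $\mathbb E\,\Upsilon\le C'\delta^{1.3}$. By Markov's inequality, they violate safety with probability at most $C'\delta^{0.1}$.
- By Doob's inequality, with probability at least $1-C'\delta^{0.01}$, the martingale parts of $\chi_\pm$, $T$ and $\Omega/\delta$ stay below $\eta/8$.

On the last event, (17) gives

$$2\chi(s)\le1-\frac\eta2+\int_0^s(2\chi)^2.$$

The solution of $x'=x^2$ with $x(0)=1-\eta/2$ is below $2/\eta$ on $[0,1]$. Hence $\chi\le1/\eta$, up to and including the stop. Likewise, (17) and Gronwall's inequality bound $T$ and $\Omega/\delta$ by a constant independent of $\Lambda$. Choose $\Lambda$ larger than this constant. Then, with probability at least $1-C'\delta^{0.01}$, every state is safe and every arrival is regular.

It remains to control $z^\top Qz$ and the pauses. The difference $z^\top Qz-|z|^2$ has two parts: a martingale with jumps $z^\top Jz$, and the sum of $z^\top Fz$ over the arrivals. By (10), the martingale has variance at most $C'\delta^2$. By (11), the sum has expected total variation at most $C'\delta$. So both stay below $\sqrt\delta$ in absolute value, with probability at least $1-C'\sqrt\delta$. In particular, every arrival has $|z^\top Jz|\le2\sqrt\delta$.

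During a pause, (9) holds, and therefore so does (18). The change in $z^\top Qz$ during the pause is at most

$$C\big(|z^\top Jz|+t^2r_by_a^2+t^2r_ay_b^2\big)\le C\sqrt\delta.$$

This completes the proof. ■

### A.3. Proof of Lemma 5

Condition on $\sigma$, $E_1$, $E_2$ and the $m_u$, satisfying the estimates of Lemma 3. We also discard the event that $|E_0|\asymp W$ fails. Then $\bar K\le|E_0|^2$.

**Applying Lemma 4.** In a round $K\le\bar K$, take

$$\theta_a=t\omega_a\sqrt{(1-8\eta)/W},\qquad\delta=CtK/\sqrt W.$$

Then $B=(1-8\eta)P'$, and Step 2(c) is the process of Lemma 4. Since $t^2\rho\le1+o(1)$, Lemma 3 verifies the hypotheses of Lemma 4. It also gives $\delta^2\le C\beta_K$.

Apply Lemma 4 to the vectors $\theta$, $\sigma\theta$ and $(\theta+\sigma\theta)/2$, where products are entrywise. By (4), its conclusions hold in all these rounds with probability $1-o(1)$.

Let $\Psi$ have columns $\theta$ and $\sigma\theta$. Let $L=\mathrm{diag}(1,\lambda)$ and $\alpha=|\theta|^2=(1-8\eta)t^2\rho$. By polarization, throughout the round,

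$$\Gamma:=\Psi^\top Q\Psi=\alpha I+o(1),\qquad H=Q^{-1}-\frac st\,\Psi L\Psi^\top.$$

Thus $H$ is congruent to $I-\frac stQ^{1/2}\Psi L\Psi^\top Q^{1/2}$. The nonzero eigenvalues of $Q^{1/2}\Psi L\Psi^\top Q^{1/2}$ are those of $L\Gamma$. So the second smallest eigenvalue of $H$ has the sign of $1-s\mu/t$, where $\mu$ is the smaller eigenvalue of $L\Gamma$.

**The algorithm stops.** If $\rho<1/2$, then $\tau=\eta$ and $\mu/t\le1/2+o(1)$, so the algorithm does not stop in this round.

If $\rho\ge1/2$, then $t^2\rho\asymp1$ and $\alpha\asymp1$. The matrix $L^{1/2}\Gamma L^{1/2}$ then lies between $(1-o(1))\alpha L$ and $(1+o(1))\alpha L$. Hence $\mu=(1+o(1))\lambda\alpha$.

In round $\bar K$, (3) gives $1+\tau=\hat\rho$ and

$$(\mu/t)^2\ge(1-o(1))(1-8\eta)^2(1-\eta)(1+\epsilon)>1.$$

The second eigenvalue of $H$ would thus be negative at the end of this round. It starts at 1 and varies continuously. So the algorithm stops in some round $K\le\bar K$.

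**The kernel vector.** At the stop, $s=t/\mu\asymp1/(\lambda\sqrt\rho)$. Since $s\le1$, and $\lambda^2\rho\le C$ by (3), we have $s\asymp1$.

Any kernel vector $y^0$ of $H$ satisfies $y^0=Q\Psi z$, where $z=\frac stL\Psi^\top y^0\in\mathbb R^2$. Substituting gives $L\Gamma z=\mu z$. The first row reads $(\Gamma_{11}-\mu)z_1=-\Gamma_{12}z_2$. Because $\lambda\le1-\epsilon$, it follows that $|z_1|=o(|z_2|)$.

Normalize $y^0$ so that $z_2=1$. From $stBy^0=\Psi z$ and Lemma 4, we obtain

$$\sigma_a(P'y^0)_a\asymp\frac{\omega_a}{\sqrt W},\qquad t\,(y^0)^\top P'y^0\asymp z^\top\Gamma z\asymp1,\qquad\sum_a\theta_a(y^0_a)^2\le C\delta.$$

The last inequality says that $\sum_a\omega_a(y^0_a)^2\le CK$.

**The rescaling.** Given the labels, $E_3$ is independent of Step 2. The sum $t\sum_{(a,b)\in E_3}y^0_ay^0_b$ has mean $\eta t\,(y^0)^\top P'y^0\asymp1$. Its variance is

$$\eta t^2\sum_{a,b}P'_{ab}(y^0_ay^0_b)^2\le C\delta^2=o(1).$$

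So, with probability $1-o(1)$, Step 3 returns $y=\iota\gamma y^0$, with $\iota=\pm1$ and $\gamma\asymp c_0\sqrt W/K$. Both claims follow. ■

### A.4. Proofs from Section 5

**Proof** (Of Theorem 6) Put $\theta_a=\lambda w_a/\sqrt W\le1$. Let $U$ consist of $v$ and all vertices other than $u$ of weight above $K_-$. Let $V_0$ consist of the remaining vertices other than $u$. From $\kappa(K_-)\le1-\epsilon$ we get

$$\sum_{a\in V_0}\theta_a^2\le1-\epsilon,\qquad\Sigma:=1+\sum_{a\in U}\theta_a\le2+\frac{\sqrt W}{\lambda K_-}.$$

Reveal the labels $\sigma_U$. It suffices to prove the bound for estimating $\sigma_u$, with $x=C\theta_u\Sigma$.

Let $\mathcal G=(G-u,\sigma_U)$, which is independent of $\sigma_u$. Let $\langle\cdot\rangle$ denote the average over two independent samples $\sigma,\sigma'$ from the posterior law of the other labels given $\mathcal G$. Set

$$X=\sum_{a\ne u}\theta_a\sigma_a\sigma'_a,\qquad X_0=\sum_{a\in V_0}\theta_a\sigma_a\sigma'_a.$$

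We use the following identity twice. If $\ell$ and $\ell'$ are the densities of $\mathrm{Poisson}(p(1+b))$ and $\mathrm{Poisson}(p(1+b'))$ with respect to $\mathrm{Poisson}(p)$, then

$$\mathbb E_{\mathrm{Poisson}(p)}[\ell\ell']=e^{pbb'}.\tag{19}$$

**Step 1: the information coming from $U$.** Let $\mathcal G_0$ consist of $\sigma_U$ and the edges of $G-u$ that meet $U$. Given $\mathcal G_0$, the labels in $V_0$ are independent. Call their means $\mu_a$.

Given $\sigma_U$, the $\mu_a$ are independent. By Pinsker's inequality, $\mathbb E[\mu_a^2\mid\sigma_U]$ is at most twice the mutual information between $\sigma_a$ and the edges from $a$ to $U$. This information is at most the average, over $\sigma_a$, of the relative entropy of those edges with respect to their law at $\lambda=0$. That in turn is at most $\sum_{b\in U}\lambda^2w_aw_b/W\le\theta_a\Sigma$.

Therefore $\bar X=\sum_{a\in V_0}\theta_a\mu_a^2$ has conditional mean at most $2\Sigma$ and conditional variance at most 1. So $\mathbb E\bar X^2\le5\Sigma^2$.

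**Step 2: an exponential moment of the overlap.** Condition on $\mathcal G_0$. Let $Z$ be the density of the edges inside $V_0$ with respect to their law at $\lambda=0$. Write $\mathbb E_0$ for expectation under the latter law. We have $\mathbb E\log Z\ge0$, since it is a relative entropy. By Jensen's inequality and (19),

$$\mathbb E\log\langle e^{\epsilon X_0^2/4}\rangle\le\mathbb E\log\big(Z\langle e^{\epsilon X_0^2/4}\rangle\big)\le\log\mathbb E_0\big[Z^2\langle e^{\epsilon X_0^2/4}\rangle\big]=\log\mathbb E'e^{\gamma X_0^2/2}.$$

Here $\gamma=1+\epsilon/2$, and $\mathbb E'$ draws $\sigma$ and $\sigma'$ independently given $\mathcal G_0$.

Under $\mathbb E'$, Hoeffding's lemma shows that $X_0-\bar X$ is sub-Gaussian with variance proxy $1-\epsilon$. Also $\gamma(1-\epsilon)\le1-\epsilon/2$. So, with $g$ a standard normal variable,

$$\mathbb E'e^{\gamma X_0^2/2}=\mathbb E_g\mathbb E'e^{\sqrt\gamma\,gX_0}\le\mathbb E_g\,e^{\sqrt\gamma\,g\bar X+(1-\epsilon/2)g^2/2}\le Ce^{C\bar X^2}.$$

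Averaging over $\mathcal G_0$ gives $\mathbb E\log\langle e^{\epsilon X_0^2/4}\rangle\le C\Sigma^2$.

Now $2\theta_u|X|\le(\theta_u/\Sigma)\,\epsilon X_0^2/4+C\theta_u\Sigma$, and $\theta_u/\Sigma\le1$. Jensen's inequality therefore shows that

$$Y:=\log\langle e^{2\theta_u|X|}\rangle\quad\text{satisfies}\quad\mathbb EY\le C\theta_u\Sigma.\tag{20}$$

**Step 3: the edges at $u$.** Fix $\mathcal G$. Loops at $u$ carry no information, so we ignore them. Now let $\mathbb E_0$ refer to the law under which edges between $u$ and $a$ arrive at rate $p_a=w_uw_a/W$ during the time $s\in[0,1]$.

Given $\sigma_u=1$, the arrivals up to time $s$ have density $Z_s=\langle\ell_s(\sigma)\rangle$, where

$$\ell_s(\sigma)=e^{-s\lambda\sum_ap_a\sigma_a}\prod_{\text{arrivals }a}(1+\lambda\sigma_a).$$

Let $\langle\cdot\rangle_s$ be the posterior average reweighted by $\ell_s/Z_s$, and let $\psi(s)=-\mathbb E_0\log Z_s$. An arrival at $a$ multiplies $Z_s$ by $1+\lambda\langle\sigma_a\rangle_s$. Since $\lambda\le1-\epsilon$,

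$$\psi'(s)=\sum_ap_a\,\mathbb E_0\big[\lambda\langle\sigma_a\rangle_s-\log(1+\lambda\langle\sigma_a\rangle_s)\big]\le C\sum_ap_a\lambda^2\,\mathbb E_0\langle\sigma_a\rangle_s^2=C\theta_u\,\mathbb E_0\langle X\rangle_s.$$

By Jensen's inequality,

$$\theta_u\langle X\rangle_s\le\log\big\langle\ell_s(\sigma)\ell_s(\sigma')e^{\theta_uX}\big\rangle-2\log Z_s.$$

By (19), $\mathbb E_0[\ell_s(\sigma)\ell_s(\sigma')]=e^{s\theta_uX}$. Taking expectations and using Jensen's inequality once more gives $\psi'\le C(Y+2\psi)$. As $\psi(0)=0$, Gronwall's inequality yields $\psi(1)\le CY$. The same argument applies to $\sigma_u=-1$.

Let $Z^+$ and $Z^-$ be the two densities at time 1. Then

$$\mathbb E_0\sqrt{Z^+Z^-}\ge\exp\big(\tfrac12\mathbb E_0\log Z^++\tfrac12\mathbb E_0\log Z^-\big)\ge e^{-CY}.$$

Average over $\mathcal G$ and use (20). The laws of the observations under $\sigma_u=1$ and $\sigma_u=-1$ have Hellinger affinity at least $e^{-C\theta_u\Sigma}$. Their total variation distance is thus at most $\sqrt{1-e^{-2C\theta_u\Sigma}}$. Every test errs with probability at least half of one minus this distance, which proves the theorem. ■
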